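# Minimax Rates for Learning Optimal Dividends in a Partially Observed Regime-Switching Diffusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an insurer must lose by not knowing the parameters of a hidden regime process. The surplus is a Brownian motion with known volatility, whose drift is driven by an unobserved $N$-state Markov chain. The drifts lie in a known compact interval of $(0,\infty)$, the transition rates and the payout rate are bounded, and all regimes share one discount rate. We prove that the regret of any dividend policy in the true environment is at most three times its regret in any other such environment, plus a constant times the squared discounted Hellinger distance between the two surplus laws. No identifiability, separation or mixing condition is needed. We deduce three minimax rates, valid except in the trivial case where paying at the maximal rate is optimal in every environment. From one stationary surplus history of length $T$, the regret is of exact order $(\log T)/T$ when $N\ge2$. If the transition rates are also bounded below, the order is $1/T$, and it is attained by moment matching followed by filtering. Over $n$ independent episodes of exponential length, each observed to its end, the cumulative regret is of exact order $\log n$.

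**Keywords:** Optimal dividend problem; Regime switching; Partial information; Reinforcement learning; Minimax regret; Wonham filter

**AMS classification:** 93E20, 93E11, 93E35, 62C20

## 1. Introduction

In de Finetti's problem [1], an insurer chooses dividends to maximize their expected discounted sum before ruin. For a Brownian surplus and a bounded payout rate, a threshold policy is optimal [2, 3]. Observed regime switching is treated in [4, 5]. When the drift is hidden, the surplus and the belief are driven by the same noise, and the Hamilton–Jacobi–Bellman (HJB) equation is degenerate everywhere. Its viscosity theory is developed in [6, 7], where smoothness of the value function is left open. The case of a constant two-valued drift with unbounded payouts is studied in [8].

These works take the model as given. Continuous-time reinforcement learning (RL) [9] aims to learn the policy from data, and was applied to dividends in [10]. Gao, Lv and He [11] combined hidden regimes with unknown parameters. Their algorithm estimates the environment from a surplus history, filters with the estimates, and trains an actor–critic pair. They were motivated by the concern that plug-in policies may be very sensitive to estimation error. That error is large in their experiments: twenty years of data estimate a transition rate of $2.89$ with standard deviation $6.78$. Yet they report that the filter is little affected and that the policies perform well. They give no bound relating performance to the amount of data.

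This paper gives such bounds, with matching lower bounds. We allow any number $N$ of regimes. We assume bounded drifts that are bounded away from zero, bounded transition rates, known volatility and a common discount rate. Write $R_\theta(x;\alpha)$ for the loss of a policy $\alpha$ relative to the optimum in environment $\theta$. Theorem 4.1 states that
$$R_\theta(x;\alpha)\le 3R_{\theta'}(x;\alpha)+C\,H^2(\theta,\theta'),\tag{1.1}$$
where $H$ is the Hellinger distance between the two surplus laws, observed up to an exponential time. Thus a policy trained by any method in a fitted environment pays only a second-order price for the fit. Moreover, the price depends on the fitted *law*, however wrong the fitted parameters are. Outside a trivial case identified in Remark 3.1, Theorem 5.1 then gives the following minimax orders.

| Data | Transition rates | Regret |
|---|---|---|
| One stationary history of length $T$, $N\ge2$ | in $[0,\bar q]$ | $(\log T)/T$ |
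| One stationary history of length $T$ | in $[\kappa,\bar q]$, $\kappa>0$ | $1/T$ |
| $n$ independent episodes, each observed to its end | in $[0,\bar q]$ | $\log n$ in total |

Known robustness bounds for general partially observed control are of first order in the model error; see for example [12]. Second-order bounds are known for linear–quadratic control [13], and for fully observed linear–convex control with smooth or entropy-regularized costs that are strongly convex in the action [14]. Logarithmic or polylogarithmic regret for fully observed diffusions is obtained in [14, 15, 16]. For bandits with hidden regimes, [17] obtains polynomial regret. The dividend problem differs from the settings with fast rates in three ways. Its reward is linear in the control, its payoff is discontinuous in the path because of ruin, and its parameters need not be identifiable. To our knowledge, neither (1.1) nor any of the three rates was known, even for two regimes.

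The proof of (1.1) does not use the HJB equation of the hidden-regime problem. It combines quadratic growth with a Lipschitz perturbation bound, a standard scheme in optimization [18]. The work lies in establishing these two ingredients. First, any two nearly optimal policies pay nearly the same cumulative dividends, because otherwise a nonlinear average of them would beat the optimum. Second, the effect of model error on a nearly ruined company is proportional both to its capital and to the total variation error. This follows from a linear-algebra property of finite-state filters.

For the rate $(\log T)/T$ we adapt the averaged Bayes predictor and the slow-chain lower bound of Han, Jiang and Wu [19], whose predictor builds on [20]. Those works concern prediction, and (1.1) is what converts prediction rates into control rates. For the rate $1/T$ we prove that the filtered drift is Lipschitz in finitely many moments, uniformly in time (Proposition 5.2). A related estimate for two-state chains in discrete time is in [21], and robustness in terms of the parameters themselves is studied in [22, 23]. The use of ideals of analytic functions in non-identifiable models is familiar from [24].

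Our results are statistical. The learning rules call for a nearly optimal policy in a *known* environment, and we make no claim about the cost of computing it or the size of the constants. Unlike [11], we measure actual dividends with no entropy bonus, and we do not treat regime-dependent discounting. We do not use the approximate form of the value function proposed there.

Section 2 formulates the problem. Section 3 establishes quadratic growth, Section 4 proves (1.1), and Section 5 presents the learning rules and their rates. The proofs are in Appendix A.

## 2. Regime-switching optimal dividend problem under partial observation

### 2.1. Problem formulation

Fix $N\ge1$, a payout cap $a>0$, a discount rate $\delta>0$, and bounds $0<\mu_-<\mu_+$ and $\bar q>0$. The letters $c,C$ denote positive constants that depend only on these quantities, unless stated otherwise, and may change from line to line. We choose the monetary unit so that the volatility equals $1$.

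An *environment* is a triple $\theta=(\mu,Q,p)$. Here $\mu\in[\mu_-,\mu_+]^N$, $Q=(q_{ij})$ is a generator with $0\le q_{ij}\le\bar q$ for $i\ne j$, and $p$ is a probability row vector. Let $\Theta$ be the set of environments. Drifts may coincide and the chain may be reducible, so $N$ is only an upper bound on the number of regimes.

Let $I$ be a Markov chain with generator $Q$ and initial law $p$, and let $W$ be an independent Brownian motion. The insurer observes only the cumulative net income
$$Y_t=\int_0^t\mu_{I_s}\,ds+W_t ,$$
whose law is denoted by $P_\theta$. A *policy* $\alpha$ is a $[0,a]$-valued process that is progressively measurable for the canonical filtration $(\mathcal F_t)$ of $Y$. The same policy can therefore be used in any environment. For initial capital $x\ge0$, put
$$D_t=\int_0^t\alpha_s\,ds,\qquad X_t=x+Y_t-D_t,\qquad \tau=\inf\{t\ge0:X_t\le0\}.$$
The objective, the value function and the regret are
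$$J_\theta(x;\alpha)=\mathbb E_\theta\int_0^\tau e^{-\delta t}\alpha_t\,dt,\qquad V_\theta(x)=\sup_\alpha J_\theta(x;\alpha),\qquad R_\theta(x;\alpha)=V_\theta(x)-J_\theta(x;\alpha).$$

### 2.2. Filtering and the distance between environments

Let $\mathsf E$ denote expectation under Wiener measure, under which $Y$ is a standard Brownian motion. Put $M=\operatorname{diag}(\mu)$, and let $\mathbf 1$ be the column vector of ones. The unnormalized filter is the row vector solving
$$d\pi_t=\pi_tQ\,dt+\pi_tM\,dY_t,\qquad \pi_0=p.\tag{2.1}$$
By standard filtering theory [25], $Z_t=\pi_t\mathbf 1$ is the density of $P_\theta$ on $\mathcal F_t$ with respect to Wiener measure. The Wonham filter $p_t=\pi_t/Z_t$ is the conditional law of $I_t$. Write $\theta_t=(\mu,Q,p_t)$. For a stopping time $\rho$, on $\{\rho<\infty\}$, the conditional law of $Y_{\rho+\cdot}-Y_\rho$ given $\mathcal F_\rho$ is $P_{\theta_\rho}$.

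For two path laws $P,P'$ with density processes $Z,Z'$, define
$$H^2(P,P')=\int_0^\infty\delta e^{-\delta t}\,\mathsf E\big(\sqrt{Z_t}-\sqrt{Z'_t}\big)^2dt,$$
and set $H(\theta,\theta')=H(P_\theta,P_{\theta'})$. If $\mathrm{KL}_t$ denotes relative entropy on $\mathcal F_t$, then
$$H^2(P,P')\le\int_0^\infty\delta e^{-\delta t}\,\mathrm{KL}_t(P\|P')\,dt.\tag{2.2}$$

### 2.3. The one-regime problem

When all drifts equal $m$, we write $V_m$ and $R_m$. We use the following facts from [2, 3]. The function $V_m$ is bounded, increasing, concave and $C^2$, with $V_m(0)=0$ and
$$\tfrac12V_m''+mV_m'-\delta V_m+a(1-V_m')_+=0.\tag{2.3}$$
If $2am\le\delta$, then $V_m'\le1$. If $2am>\delta$, the optimal threshold is
$$b(m)=\frac1{r_+-r_-}\log\frac{1-r_-(a/\delta-1/\beta)}{1-r_+(a/\delta-1/\beta)}>0,\tag{2.4}$$
where $r_\pm=-m\pm\sqrt{m^2+2\delta}$ and $\beta=m-a+\sqrt{(m-a)^2+2\delta}$. In that case $V_m(y)$ is a multiple of $e^{r_+y}-e^{r_-y}$ below $b(m)$, and equals $a/\delta-e^{-\beta(y-b(m))}/\beta$ above it.

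## 3. Quadratic growth of the dividend objective

We begin with two elementary properties, proved in Appendix A.1. Terms containing $e^{-\delta\rho}$ are zero on $\{\rho=\infty\}$.

**Lemma 3.1.** *Let $\theta\in\Theta$, let $x,h\ge0$, and let $\alpha$ be a policy.*

*(i) There is a constant $C_0$ such that $0\le J_\theta(x+h;\alpha)-J_\theta(x;\alpha)\le C_0h$. Hence $V_\theta$ is $C_0$-Lipschitz. Also, $V_\theta(x)\ge c\,(x\wedge1)$.*

*(ii) For every stopping time $\rho\le\tau$,*
$$J_\theta(x;\alpha)\le\mathbb E_\theta\Big[\int_0^\rho e^{-\delta t}\alpha_t\,dt+e^{-\delta\rho}V_{\theta_\rho}(X_\rho)\Big]\le V_\theta(x).$$

Positivity of the drifts enters through the next proposition; see Appendix A.2.

**Proposition 3.1.** *There are constants $c_0,h_0>0$ such that, for every $\theta\in\Theta$, the function $V_\theta$ is concave and*
$$2V_\theta(h)-V_\theta(2h)\ge c_0\,(h\wedge h_0)^2,\qquad h\ge0.\tag{3.1}$$

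For two policies $\alpha,\alpha'$ used with the same initial capital, put
$$\Delta=D-D',\qquad\rho_0=\tau\wedge\tau',\qquad\rho=\rho_0\wedge\inf\{t:|\Delta_t|=1\}.\tag{3.2}$$
The following theorem is proved in Appendix A.3.

**Theorem 3.1 (Quadratic growth).** *For all $\theta\in\Theta$, $x\ge0$ and policies $\alpha,\alpha'$,*
$$\mathbb E_\theta\int_0^\infty\delta e^{-\delta t}\Delta_{t\wedge\rho}^2\,dt\le C\big(R_\theta(x;\alpha)+R_\theta(x;\alpha')\big).$$

**Remark 3.1.** If $2a\mu_+\le\delta$, then $\alpha\equiv a$ is optimal in every environment and there is nothing to learn. Indeed, Itô's formula and (2.3) give $V_\theta(y)\le V_{\mu_+}(y)\le y$. Let $\tau^a$ be the ruin time of the policy $a$. At that time any other policy has surplus $\int_0^{\tau^a}(a-\alpha_t)\,dt$. Lemma 3.1(ii) at $\tau^a$ then gives $J_\theta(x;\alpha)\le J_\theta(x;a)$.

## 4. Robustness to a misspecified environment

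Fix $\theta,\theta'\in\Theta$, and form the block-diagonal matrices $\mathbf Q=Q\oplus Q'$ and $\mathbf M=M\oplus M'$. For a row vector $v\in\mathbb C^{2N}$, let $v_t$ solve
$$dv_t=v_t\mathbf Q\,dt+v_t\mathbf M\,dY_t,\qquad v_0=v.$$
The choice $v=(p,-p')$ gives $v_t\mathbf 1=Z_t-Z_t'$. Define the seminorm
$$\|v\|=\mathsf E\int_0^\infty\delta e^{-\delta t}|v_t\mathbf 1|\,dt .$$
It is bounded by the $\ell^1$ norm of $v$. Since $v_t\mathbf 1$ is a martingale under Wiener measure, $|v\mathbf 1|\le\|v\|$. By the strong Markov property, for every stopping time $\rho$,
$$e^{-\delta\rho}\|v_\rho\|=\mathsf E\Big[\int_\rho^\infty\delta e^{-\delta t}|v_t\mathbf 1|\,dt\,\Big|\,\mathcal F_\rho\Big].\tag{4.1}$$

This seminorm degenerates when two regimes, or the two environments, become hard to distinguish. The point of the next two lemmas is that their constants do not. They are proved in Appendices A.4 and A.5.

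**Lemma 4.1.** *For all $\theta,\theta'\in\Theta$ and all $v$, we have $\|v\mathbf Q\|+\|v\mathbf M\|\le C\|v\|$.*

**Lemma 4.2.** *Let $\tau^0_y=\inf\{t:y+Y_t\le0\}$. For all $\theta,\theta'\in\Theta$, real $v$ and $y\ge0$,*
$$\mathsf E\int_0^{\tau^0_y}e^{-\delta t}|v_t\mathbf 1|\,dt\le Cy\|v\|.$$

Together with Theorem 3.1, these give our central estimate; see Appendix A.6.

**Theorem 4.1 (Second-order robustness).** *There is a constant $C$, depending only on $(N,a,\delta,\mu_-,\mu_+,\bar q)$, such that for all $\theta,\theta'\in\Theta$, $x\ge0$ and policies $\alpha$,*
$$R_\theta(x;\alpha)\le3R_{\theta'}(x;\alpha)+C\,H^2(\theta,\theta').$$

When $2a\mu_+>\delta$, Lemma 5.2(i) below shows that the exponent $2$ cannot be increased.

## 5. Learning algorithm design

### 5.1. Learning problems and minimax rates

A *learning rule* chooses a policy $\hat\alpha$ as a measurable function of the data and of an independent random seed. We consider two kinds of data.

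**One history.** Let $\Theta^{\rm st}=\{\theta\in\Theta:pQ=0\}$. For $0<\kappa\le\bar q$, let
$$\Theta^\kappa=\{\theta\in\Theta^{\rm st}:q_{ij}\ge\kappa\text{ for all }i\ne j\}.$$
Run the stationary model on the whole time axis. The insurer observes the increments of $Y$ on $[-T,0]$, and starts paying dividends at time $0$ with capital $x$. Let $p^T$ be the true conditional law of $I_0$ given these data, and put $\theta^T=(\mu,Q,p^T)$. For $\Theta'\subset\Theta^{\rm st}$, define
$$\mathcal R_T(\Theta')=\inf_{\hat\alpha}\sup_{\theta\in\Theta'}\mathbb E_\theta\,R_{\theta^T}(x;\hat\alpha).$$
The benchmark is thus an insurer who has seen the same history and also knows $\theta$.

**Episodes.** Episode $k$ is an independent copy of $Y$ with law $P_\theta$, run up to an independent exponential time $\zeta_k$ of rate $\delta$. The path is observed up to $\zeta_k$ even if ruin occurs earlier. The undiscounted dividends that a policy $\alpha$ pays during the episode have mean $J_\theta(x;\alpha)$. The policy $\hat\alpha_k$ may depend on the first $k-1$ episodes. Define
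$$\mathcal C_n=\inf_{(\hat\alpha_k)}\sup_{\theta\in\Theta}\sum_{k=1}^n\mathbb E_\theta\,R_\theta(x;\hat\alpha_k).$$

**Theorem 5.1 (Minimax rates).** *Suppose that $2a\mu_+>\delta$ and $x>0$. For all sufficiently large $T$ and all $n\ge2$, the following hold.*

*(i) If $N\ge2$, then $\ c\,\dfrac{\log T}{T}\le\mathcal R_T(\Theta^{\rm st})\le C\,\dfrac{\log T}{T}$.*

*(ii) If $0<\kappa\le\bar q$, then $\ \dfrac cT\le\mathcal R_T(\Theta^\kappa)\le\dfrac CT$. Algorithm 1 attains the upper bound.*

*(iii) $\ c\log n\le\mathcal C_n\le C\log n$.*

*The constants in (ii) may depend on $\kappa$. The lower bounds may depend on $x$, while the upper bounds are uniform in $x$.*

The proof, in Appendix A.11, rests on the results of the next three subsections.

### 5.2. From prediction to dividends

Theorem 4.1 turns any predictor of the future income into a policy. One projects the predictor onto $\Theta$ and solves the resulting environment; see Appendix A.7.

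**Lemma 5.1.** *Let $\bar P$ be a data-dependent path law with a jointly measurable density process, and let $\varepsilon>0$. There is a learning rule such that, simultaneously for all $\theta\in\Theta$,*
$$R_\theta(x;\hat\alpha)\le C\big(H^2(P_\theta,\bar P)+\varepsilon\big).$$

We use Bayes predictors. Put $K=\max(\mu_+,\bar q,1)$. Let $\nu$ be the prior under which the numbers $\mu'_i$, $q'_{ij}$ $(i\neq j)$ and $u_i$ are independent and uniform on $[0,K+1]$, and $p'=u/\sum_iu_i$. Let $P^\nu=\int P_{\theta'}\,\nu(d\theta')$.

For one history, let $\bar P_k$ be the $P^\nu$-conditional law of $Y_{k+\cdot}-Y_k$, given that the increments on $[0,k]$ equal the observed increments on $[-k,0]$. Let $\bar P$ be the average of $\bar P_0,\dots,\bar P_{\lfloor T\rfloor-1}$. For episodes, let $\bar P^{(k)}$ be the mixture of the laws $P_{\theta'}$ under the posterior given the first $k-1$ episodes. The next bounds are proved in Appendix A.8.

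**Proposition 5.1.** *Let $T,n\ge2$.*

*(i) For $\theta\in\Theta^{\rm st}$, we have $\mathbb E_\theta H^2(P_{\theta^T},\bar P)\le C(\log T)/T$.*

*(ii) For $\theta\in\Theta$, we have $\sum_{k\le n}\mathbb E_\theta H^2(P_\theta,\bar P^{(k)})\le C\log n$.*

### 5.3. Moment matching and filtering

On $\Theta^\kappa$ the vector $p$ is determined by $Q$, and the balance equations give
$$p_i\ge\frac{\kappa}{\kappa+(N-1)\bar q}.\tag{5.1}$$
We identify $\theta$ with $(\mu,(q_{ij})_{i\ne j})\in\mathbb R^{N^2}$. Put $s_0=1/(4N\bar q)$ and $\xi_k=Y_{ks_0}-Y_{(k-1)s_0}$. For a word $w=w_1\cdots w_r$ in the letters $0,1$, of length $|w|=r$, define
$$\mathfrak m_w(\theta)=\mathbb E_\theta\prod_{k=1}^r\xi_k^{w_k}=pA_{w_1}\cdots A_{w_r}\mathbf 1,\tag{5.2}$$
where
$$A_0=e^{s_0Q},\qquad A_1=\int_0^{s_0}e^{uQ}Me^{(s_0-u)Q}\,du .$$
The second equality in (5.2) holds because each Brownian increment is centred and occurs at most once in the product. Let
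$$d_L(\theta,\theta')=\max_{|w|\le L}|\mathfrak m_w(\theta)-\mathfrak m_w(\theta')|.$$
Finally, let $f_\ell(\theta)$ be the filtered drift at time $0$, computed by the $\theta$-filter started from its stationary law at time $-\ell$. The following estimate is proved in Appendix A.9.

**Proposition 5.2.** *For all $\theta,\theta'\in\Theta^\kappa$, with $C$ depending also on $\kappa$,*
$$\sup_{\ell\ge0}\ \mathbb E_\theta\big(f_\ell(\theta)-f_\ell(\theta')\big)^2\le C\,d_{2N-1}(\theta,\theta')^2 .$$

> **Algorithm 1.**
> 1. For each word with $|w|\le2N-1$, average the product in (5.2) over all grid windows in $[-T,-T/2]$. Call the result $\hat{\mathfrak m}_w$.
> 2. Choose, measurably, $\hat\theta\in\Theta^\kappa$ minimizing $\max_w|\hat{\mathfrak m}_w-\mathfrak m_w(\hat\theta)|$.
> 3. Run the $\hat\theta$-filter on $[-T/2,0]$ from its stationary law, obtaining a belief $\hat p$.
> 4. Use the policy given by Lemma 5.1 for the law $P_{(\hat\mu,\hat Q,\hat p)}$, with $\varepsilon=1/T$.

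For two regimes, the moments being matched are just $\mathbb E\xi_1$, $\mathbb E\xi_1\xi_2$, $\mathbb E\xi_1\xi_3$ and $\mathbb E\xi_1\xi_2\xi_3$.

**Remark 5.1.** The rate $1/T$ does not come from accurate parameter estimates. When the drifts coincide, the data carry no information about $Q$. The drifts are also hard to estimate. Take $N=2$, $q_{12}=q_{21}$ and $\mu=(m+\varepsilon,m-\varepsilon)$. The moments are even in $\varepsilon$, so they differ by $O(\varepsilon^2)$ from their values at $\varepsilon=0$. By Proposition 5.2, the two histories have relative entropy $O(T\varepsilon^4)$. Hence the drifts cannot be estimated uniformly at a rate faster than $T^{-1/4}$.

### 5.4. Lower bounds

All three lower bounds follow from one estimate for constant drifts, proved in Appendix A.10.

**Lemma 5.2.** *Suppose that $2a\mu_+>\delta$ and $x>0$. There are a nondegenerate compact interval $\mathcal K\subset(\mu_-,\mu_+)$ and a constant $c>0$, depending also on $x$, with the following properties.*

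*(i) For all $m,m'\in\mathcal K$ and every policy, $R_m(x;\alpha)+R_{m'}(x;\alpha)\ge c(m-m')^2$.*

*(ii) Let the data have laws $\mathbb P^m$ satisfying $\mathrm{KL}(\mathbb P^m\|\mathbb P^{m'})\le s(m-m')^2/2$ for some $s\ge1$. Then every learning rule satisfies $\int_{\mathcal K}\mathbb E^mR_m(x;\hat\alpha)\,dm\ge c/s$.*

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

(i) Use $\alpha$ from both $x$ and $x+h$. When the first company is ruined, the second holds $h$. From then on its surplus is dominated by a Brownian motion with drift $\mu_+$ started at $h$. Its additional dividends are therefore worth at most $(a/\delta)(1-e^{-kh})$, where $k=\mu_++\sqrt{\mu_+^2+2\delta}$.

Under $\alpha\equiv a$ the surplus is at least $x-at+W_t$. Thus $V_\theta(x)\ge(a/\delta)(1-e^{-k'x})$, where $k'=\sqrt{a^2+2\delta}-a$.

(ii) Given $\mathcal F_\rho$, the continuation of $\alpha$ is a policy for $Y_{\rho+\cdot}-Y_\rho$, which has law $P_{\theta_\rho}$. This proves the first inequality.

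For the second, fix $(\mu,Q)$ and $\varepsilon>0$. The objective is Lipschitz in $x$, and bounded and linear in $p$, uniformly in the policy. So the pairs $(x,p)$ can be split into countably many Borel sets, on each of which a single policy is $\varepsilon$-optimal. Follow $\alpha$ until $\rho$, and then follow the policy assigned to $(X_\rho,p_\rho)$. Let $\varepsilon\downarrow0$. ∎

### A.2. Proof of Proposition 3.1

*Step 1: small capital.* Let $\alpha$ be any policy. Starting from capital $h$, pay nothing until the exit time $S$ of $Y$ from $(-h,h)$. If $Y_S=h$, apply $\alpha$ to the subsequent increments. Call this policy $\tilde\alpha$.

Given $I_0=i$, we retain only the event that the chain does not jump before $S$ and $Y_S=h$. This gives a lower bound because dividends are nonnegative. By Girsanov's theorem, the discounted probability of this event is
$$\frac{e^{\mu_ih}}{2\cosh\big(h\sqrt{\mu_i^2+2\delta+2|q_{ii}|}\big)}.$$
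Since $\cosh u\le e^{u^2/2}$, this is at least $\frac12e^{\mu_-h/2}$ whenever
$$h\le h_0:=\frac12\wedge\frac{\mu_-}{\mu_+^2+2\delta+2N\bar q}.$$
On the retained event the chain restarts from $i$. Averaging over $i$ gives $J_\theta(h;\tilde\alpha)\ge\frac12e^{\mu_-h/2}J_\theta(2h;\alpha)$. By Lemma 3.1(i),
$$2V_\theta(h)-V_\theta(2h)\ge\tfrac12\mu_-h\,V_\theta(2h)\ge c_0h^2,\qquad 0\le h\le h_0.\tag{A.1}$$

*Step 2: a gap.* Fix $Q$ and define
$$\gamma(\mu)=\inf_{p}\ \inf_{h\ge h_0}\big\{2V_{(\mu,Q,p)}(h)-V_{(\mu,Q,p)}(2h)\big\}.$$
Suppose that $\gamma(\mu)\ge0$. Together with (A.1), this gives $V_{(\mu,Q,p)}(y/2)\ge\frac12V_{(\mu,Q,p)}(y)$ for all $y$ and $p$.

Take policies $\alpha,\alpha'$ with initial capitals $x,x'$. From capital $(x+x')/2$, use $\bar\alpha=(\alpha+\alpha')/2$ until $\rho_0=\tau\wedge\tau'$. This policy is not ruined before $\rho_0$. At $\rho_0$ the three surpluses are $0$, $y$ and $y/2$ for some $y\ge0$. By Lemma 3.1(ii),
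$$\tfrac12\big(J_\theta(x;\alpha)+J_\theta(x';\alpha')\big)\le\mathbb E_\theta\Big[\int_0^{\rho_0}e^{-\delta t}\bar\alpha_t\,dt+e^{-\delta\rho_0}V_{\theta_{\rho_0}}(y/2)\Big]\le V_\theta\big(\tfrac{x+x'}2\big).$$
So the continuous function $V_\theta$ is concave, for every $p$. Concavity makes $2V_\theta(h)-V_\theta(2h)$ nondecreasing in $h$. By (A.1), it follows that $\gamma(\mu)\ge c_0h_0^2$. Thus $\gamma$ takes no value in $[0,c_0h_0^2)$.

*Step 3: continuity.* Changing $\mu$ to $\mu'$ costs relative entropy at most $t|\mu-\mu'|_\infty^2/2$ on $\mathcal F_t$. By Pinsker's inequality, $J$ changes by at most $C|\mu-\mu'|_\infty$, uniformly in $x,p,\alpha$. Hence $\gamma$ is continuous on the connected set $[\mu_-,\mu_+]^N$.

When all drifts are equal, $\gamma\ge0$ by Section 2.3. Step 2 therefore forces $\gamma\ge c_0h_0^2$ everywhere. This proves both assertions. ∎

### A.3. Proof of Theorem 3.1

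Let $\psi(u)=\varepsilon u^2/(1+u^2)$. Choose the constant $\varepsilon>0$ so small that, for all $u$,
$$|\psi'(u)|\le\tfrac12,\qquad C_0\psi(u)\le\tfrac12c_0\big(\tfrac{|u|}2\wedge h_0\big)^2.$$
Consider the policy
$$\bar\alpha_t=\tfrac12(\alpha_t+\alpha_t')+\psi'(\Delta_t)(\alpha_t-\alpha_t').$$
It is a convex combination of $\alpha_t$ and $\alpha'_t$, so it takes values in $[0,a]$. Its cumulative dividends are $\frac12(D+D')+\psi(\Delta)$. Its surplus is therefore
$$\bar X=(X\wedge X')+\tfrac12|\Delta|-\psi(\Delta)\ge X\wedge X' .$$
In particular it is not ruined before $\rho_0$.

At $\rho_0$, one of the original companies holds $0$ and the other holds $y=|\Delta_{\rho_0}|$. By Lemma 3.1(i) and (3.1),
$$V_{\theta_{\rho_0}}(\bar X_{\rho_0})\ge V_{\theta_{\rho_0}}(y/2)-C_0\psi(y)\ge\tfrac12V_{\theta_{\rho_0}}(y).$$
Apply the second inequality of Lemma 3.1(ii) to $\bar\alpha$, and the first to $\alpha$ and $\alpha'$. Subtracting, and then using Fubini's theorem, we obtain
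$$\tfrac12\big(R_\theta(x;\alpha)+R_\theta(x;\alpha')\big)\ge\mathbb E_\theta\int_0^{\rho_0}e^{-\delta t}\,d\psi(\Delta_t)=\mathbb E_\theta\int_0^\infty\delta e^{-\delta t}\psi(\Delta_{t\wedge\rho_0})\,dt.\tag{A.2}$$

It remains to compare the last integral with the one in the theorem, path by path. If $t\le\rho$, or if $\rho=\rho_0$, then $\Delta_{t\wedge\rho}^2\le(2/\varepsilon)\psi(\Delta_{t\wedge\rho_0})$. If $\rho<\rho_0$, the times $t>\rho$ contribute $e^{-\delta\rho}$ to the integral in the theorem. Since $\Delta$ is $a$-Lipschitz, $|\Delta_{t\wedge\rho_0}|\ge\frac12$ on $[\rho,\rho+1/(2a)]$. These times contribute at least $ce^{-\delta\rho}$ to the last integral in (A.2). ∎

### A.4. Proof of Lemma 4.1

Choose a constant $s>0$ such that $s(\mathbf Q+iu\mathbf M)$ has Euclidean operator norm at most $1/4$, for $u\in\{0,1\}$ and all $\theta,\theta'$. Put $B=\exp(s(\mathbf Q+iu\mathbf M))$. Itô's formula gives
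$$vB=e^{u^2s/2}\,\mathsf E\big[e^{iuY_s}v_s\big].$$
By Jensen's inequality and (4.1),
$$\|vB\|\le e^{s/2}\,\mathsf E\|v_s\|\le e^{s/2+\delta s}\|v\|.\tag{A.3}$$

The eigenvalues of $B$ lie within $1/2$ of $1$, and
$$s(\mathbf Q+iu\mathbf M)=\log B=\frac1{2\pi i}\oint_{|z-1|=3/4}(z-B)^{-1}\log z\,dz .$$
Let $\chi$ be the characteristic polynomial of $B$, and write $(\chi(z)-\chi(y))/(z-y)=\sum_{k<2N}\chi_k(z)y^k$. By the Cayley–Hamilton theorem,
$$(z-B)^{-1}=\chi(z)^{-1}\sum_{k<2N}\chi_k(z)B^k .$$
On the contour, $|\chi(z)|\ge4^{-2N}$, and the $\chi_k(z)$ are bounded in terms of $N$ alone. So $\log B$ is a linear combination of $B^0,\dots,B^{2N-1}$ with bounded coefficients.

By (A.3), $\|v(\mathbf Q+iu\mathbf M)\|\le C\|v\|$ for $u=0$ and $u=1$. The lemma follows. ∎

### A.5. Proof of Lemma 4.2

By Lemma 4.1, the null space of $\|\cdot\|$ in $\mathbb R^{2N}$ is invariant under $\mathbf Q$ and $\mathbf M$. We work in the quotient by this space. John's ellipsoid theorem provides a Euclidean norm there with
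$$|v|_*\le\|v\|\le\sqrt{2N}\,|v|_* .$$
Both matrices have operator norm at most $C$ for $|\cdot|_*$. Itô's formula therefore gives $d|v_t|_*^2=|v_t|_*^2(k_t\,dt+2b_t\,dY_t)$, with adapted coefficients satisfying $|k_t|,|b_t|\le C$. Consequently
$$|v_t|_*\le e^{Ct}|v|_*\exp\Big(\int_0^tb_s\,dY_s-\tfrac12\int_0^tb_s^2\,ds\Big).$$

Under the measure defined by the last exponential, $Y$ has drift at most $C$. By the reflection formula, a Brownian motion with drift $C$ stays above $-y$ on $[0,t]$ with probability at most $y\big(2C+\sqrt{2/(\pi t)}\big)$. Thus
$$\mathsf E\big[\|v_t\|;\,\tau^0_y>t\big]\le Cy\|v\|/\sqrt t,\qquad0<t\le1 .$$
Using $|v_t\mathbf 1|\le\|v_t\|$ for $t\le1$, and (4.1) at time $1$, we conclude that
$$\mathsf E\int_0^{\tau_y^0}e^{-\delta t}|v_t\mathbf 1|\,dt\le\int_0^1\mathsf E\big[\|v_t\|;\tau^0_y>t\big]dt+\frac1\delta\,\mathsf E\big[\|v_1\|;\tau^0_y>1\big]\le Cy\|v\|.\qquad∎$$

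### A.6. Proof of Theorem 4.1

We suppress $x$. Let $\alpha'$ be a second policy, and use the notation (3.2). Put $v=(p,-p')$ and $G_t=v_t\mathbf 1=Z_t-Z'_t$. Define
$$\Sigma=R_\theta(\alpha)+R_\theta(\alpha')+R_{\theta'}(\alpha)+R_{\theta'}(\alpha'),$$
$$S=(J_\theta-J_{\theta'})(\alpha)-(J_\theta-J_{\theta'})(\alpha')=\mathsf E\int_0^\infty e^{-\delta t}G_t\big(\alpha_t1_{t<\tau}-\alpha'_t1_{t<\tau'}\big)dt .$$
We split the last integral at $\rho$. Since $G$ is a martingale, the part before $\rho$ equals
$$\mathsf E\int_0^\rho e^{-\delta t}G_t\,d\Delta_t=\mathsf E\int_0^\infty\delta e^{-\delta t}G_t\,\Delta_{t\wedge\rho}\,dt .$$

We claim that the $\mathcal F_\rho$-conditional expectation of the part after $\rho$ has absolute value at most $C|\Delta_\rho|e^{-\delta\rho}\|v_\rho\|$. If $\rho<\rho_0$, then $|\Delta_\rho|=1$ and the claim follows from (4.1). If $\rho=\rho_0<\infty$, at most one company survives, and it holds $|\Delta_\rho|$. It is ruined no later than it would be without further dividends, so the claim follows from Lemma 4.2.

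Now apply (4.1) once more, then the Cauchy–Schwarz inequality, and then Theorem 3.1 in both environments:
$$\begin{aligned}|S|&\le C\,\mathsf E\int_0^\infty\delta e^{-\delta t}|Z_t-Z_t'|\,|\Delta_{t\wedge\rho}|\,dt\\&\le C\,H(\theta,\theta')\Big(\mathsf E\int_0^\infty\delta e^{-\delta t}(Z_t+Z_t')\Delta^2_{t\wedge\rho}\,dt\Big)^{1/2}\\&\le C\,H(\theta,\theta')\sqrt\Sigma\ \le\ \tfrac12\Sigma+CH^2(\theta,\theta').\end{aligned}$$
By the definitions, $\Sigma=2R_\theta(\alpha')+2R_{\theta'}(\alpha)-S$. Hence
$$R_\theta(\alpha)+R_{\theta'}(\alpha)\le\Sigma\le4R_\theta(\alpha')+4R_{\theta'}(\alpha)+CH^2(\theta,\theta').$$
Choose $\alpha'$ with $R_\theta(\alpha')$ arbitrarily small. ∎

### A.7. Proof of Lemma 5.1

The pseudometric $H$ comes from a separable $L^2$ space, so $\Theta$ contains an $H$-dense sequence. For each member of the sequence, fix an $\varepsilon$-optimal policy.

Let $\tilde\theta$ be the first member whose distance to $\bar P$ is within $\sqrt\varepsilon$ of the infimum, and use its policy. This rule is measurable. For every $\theta\in\Theta$, the triangle inequality gives $H(\theta,\tilde\theta)\le2H(P_\theta,\bar P)+\sqrt\varepsilon$. Apply Theorem 4.1. ∎

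### A.8. Proof of Proposition 5.1

Fix $\theta\in\Theta$ and $\varepsilon\in(0,1]$. Let $B_\varepsilon$ be the set where each coordinate of $(\mu',q',u)$ exceeds the corresponding coordinate of $(\mu,q,p)$ by an amount in $[0,\varepsilon]$. Its prior mass is $(\varepsilon/(K+1))^{N^2+N}$.

On $B_\varepsilon$ we have $p_i\le(1+N\varepsilon)p_i'$ and $q_{ij}\log(q_{ij}/q'_{ij})-q_{ij}+q'_{ij}\le\varepsilon$. The relative entropy of $Y$ is at most that of $(I,Y)$, so
$$\mathrm{KL}_t(P_\theta\|P_{\theta'})\le N\varepsilon+t(N\varepsilon+\varepsilon^2/2)\le2N(1+t)\varepsilon,\qquad\theta'\in B_\varepsilon.\tag{A.4}$$
Restrict the mixture to $B_\varepsilon$ and apply Jensen's inequality. With $\varepsilon=1/(1+t)$ this gives
$$\mathrm{KL}_t(P_\theta\|P^\nu)\le-\log\nu(B_\varepsilon)+2N(1+t)\varepsilon\le C\log(2+t).\tag{A.5}$$

(i) Put $r_t=\sum_ip_i\,\mathrm{KL}_t(P_{(\mu,Q,e_i)}\|P^\nu)$, where $e_i$ is the point mass at $i$. This function is nondecreasing, and $r_t\le C\log(2+t)$ by (A.5).

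The law $P_{\theta^T}$ is the conditional average, given the data, of the law of the future given the data and $I_{-k}$. By the Markov property, the latter depends only on $I_{-k}$ and the increments on $[-k,0]$. Convexity of relative entropy, stationarity and the chain rule give
$$\mathbb E_\theta\,\mathrm{KL}_t(P_{\theta^T}\|\bar P_k)\le r_{k+t}-r_k .$$
Averaging over $0\le k<n=\lfloor T\rfloor$ and telescoping,
$$\mathbb E_\theta\,\mathrm{KL}_t(P_{\theta^T}\|\bar P)\le\lceil t\rceil\,r_{n+\lceil t\rceil}/n .$$
Now use (2.2).

(ii) By (A.4), one episode has relative entropy at most $C\varepsilon$ for $\theta'\in B_\varepsilon$. Argue as in (A.5) with $\varepsilon=1/n$. The law of $n$ episodes then has relative entropy at most $C\log n$ with respect to its $\nu$-mixture. By the chain rule, this relative entropy equals
$$\sum_{k\le n}\mathbb E_\theta\int_0^\infty\delta e^{-\delta t}\,\mathrm{KL}_t(P_\theta\|\bar P^{(k)})\,dt .$$
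Again use (2.2). ∎

### A.9. Proof of Proposition 5.2

We use two published results.

**(F) Forgetting** [23, Theorem 2.2]. For two solutions of the same Wonham filter equation, with arbitrary initial laws, the Hilbert projective distance $\mathcal H_t$ satisfies $\tanh(\mathcal H_t/4)\le e^{-\lambda t}$ almost surely, where $\lambda=2\min_{i\ne j}\sqrt{q_{ij}q_{ji}}$. In particular, their $\ell^1$ distance is at most $Ce^{-\lambda t}$.

**(C) Cartan's theorem on ideals** [26, Chapter II, Section D]. Let $g_1,\dots,g_r$ be holomorphic on a neighbourhood $\mathcal U$ of $z_0\in\mathbb C^k$, and let $\mathfrak J$ be the ideal of germs at $z_0$ that they generate.

- (a) A uniform limit on $\mathcal U$ of holomorphic functions with germs in $\mathfrak J$ has its germ in $\mathfrak J$.
- (b) There are a neighbourhood $\mathcal U'$ of $z_0$ and a constant $C$ such that $|F|\le C\sup_{\mathcal U}|F|\cdot\max_j|g_j|$ on $\mathcal U'$, for every bounded holomorphic $F$ on $\mathcal U$ with germ in $\mathfrak J$.

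*Step 1: finitely many words suffice.* Put $b=(p,-p')$ and $\mathbf A_j=A_j\oplus A'_j$. Write $\mathbf A_w$ for the product along a word, so that $\mathfrak m_w(\theta)-\mathfrak m_w(\theta')=b\mathbf A_w\mathbf 1$.

Regard the entries of $b,\mathbf A_0,\mathbf A_1$ as indeterminates. By Hilbert's basis theorem, the module generated by all the vectors $b\mathbf A_w$ is finitely generated. Hence there is $L=L(N)$ such that
$$\text{each }b\mathbf A_w\text{ is a combination, with polynomial coefficients, of the }b\mathbf A_u,\ |u|\le L.\tag{A.6}$$

We claim that $d_L\le Cd_{2N-1}$ on $\Theta^\kappa\times\Theta^\kappa$. Let $\mathcal B$ be the symmetric convex hull of the vectors $b\mathbf A_u$ with $|u|\le L$. By (A.6), $\mathcal B\mathbf A_j\subset C\mathcal B$. Choose coordinates on the span of $\mathcal B$ in which its John ellipsoid is the unit ball. In these coordinates $b$, the maps $\mathbf A_j$ and the functional $v\mapsto v\mathbf 1/d_L$ are uniformly bounded.

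If the claim failed, then $d_{2N-1}/d_L\to0$ along some sequence. A subsequential limit would be a system $(\tilde b,\tilde A_0,\tilde A_1,\tilde c)$ of dimension at most $2N$ with
$$\tilde b\tilde A_w\tilde c=0\quad\text{for }|w|\le2N-1,\qquad\max_{|w|\le L}|\tilde b\tilde A_w\tilde c|=1 .$$
However, the spaces $\operatorname{span}\{\tilde b\tilde A_w:|w|\le k\}$ increase strictly with $k$ until they become constant. They are therefore constant from $k=2N-1$ on, which is a contradiction.

So it suffices to prove the proposition with $d_L$ in place of $d_{2N-1}$. By compactness, it suffices to do so near each pair $(\theta_0,\theta_0')$, and from now on constants may depend on this pair. Since filtered drifts are bounded, we may assume $d_L(\theta_0,\theta'_0)=0$.

Allow $\theta,\theta'$ to be complex. The stationary vector is holomorphic near $\theta_0$ and near $\theta_0'$. Let $\mathfrak J$ be the ideal of germs at $(\theta_0,\theta'_0)$ generated by the differences $\mathfrak m_w(\theta)-\mathfrak m_w(\theta')$ with $|w|\le L$. By (A.6), it contains these differences for all words.

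*Step 2: characteristic functionals.* Let $u$ be a step function on $[-\ell,0]$, with values $u_j$ on consecutive intervals of lengths $t_j$. For $k=0,1$,
$$\mathbb E_\theta\big[e^{i\int u\,dY}\mu_{I_0}^k\big]=e^{-\frac12\int u^2}\,p\prod_je^{t_j(Q+iu_jM)}\,M^k\mathbf 1 .\tag{A.7}$$
Moreover,
$$\begin{pmatrix}A_0&A_1\\0&A_0\end{pmatrix}=\exp\left(s_0\begin{pmatrix}Q&M\\0&Q\end{pmatrix}\right).$$
Near $\theta_0$ and $\theta'_0$, the choice of $s_0$ gives $|A_0-\mathrm{Id}|\le e^{1/2}-1<1$ in the maximum row-sum norm. The logarithm series therefore expresses $Q$ and $M$ as uniform limits of noncommutative polynomials in $A_0,A_1$, with coefficients independent of $\theta$.

By (C)(a), the difference between the values of (A.7) at $\theta$ and at $\theta'$ lies in $\mathfrak J$. In particular it vanishes at $(\theta_0,\theta_0')$. So these two environments give $Y$ the same law $P_0$. Write $\mathbb E_0$ and $\|\cdot\|_r$ for expectation and the $L^r$ norm under $P_0$.

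*Step 3: likelihood ratios.* Solve (2.1) on $[-\ell,0]$ from the stationary vector, and let $\pi(\theta)$ be the terminal value. Put
$$U_\ell(\theta)=\frac{\pi(\theta)\mathbf 1}{\pi(\theta_0)\mathbf 1},\qquad\tilde U_\ell(\theta)=\frac{\pi(\theta)M\mathbf 1}{\pi(\theta_0)\mathbf 1}.$$
Then $f_\ell=\tilde U_\ell/U_\ell$. Under $\theta_0=(\mu^0,Q^0,p^0)$, these variables are the conditional expectations of $\Lambda$ and $\Lambda\mu_{I_0}$ given the increments of $Y$ on $[-\ell,0]$, where
$$\Lambda=\frac{p_{I_{-\ell}}}{p^0_{I_{-\ell}}}\prod_{\text{jumps }i\to j}\frac{q_{ij}}{q^0_{ij}}\;\exp\Big(\int_{-\ell}^0(\mu-\mu^0)_{I_t}\,dW_t+\int_{-\ell}^0\big[(q-q^0)_{I_tI_t}-\tfrac12(\mu-\mu^0)_{I_t}^2\big]dt\Big).$$
This expression is holomorphic in $\theta$. The number of jumps is dominated by a Poisson variable of mean $N\bar q\ell$, and the stochastic integral is Gaussian given $I$. On a polydisc of small radius $r$, it follows that $\mathbb E_{\theta_0}|\Lambda|^{\pm16}\le Ce^{Cr\ell}$. The same argument applies near $\theta_0'$, because $\pi(\theta_0)\mathbf 1=\pi(\theta_0')\mathbf 1$.

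Put $\eta=\kappa/20$. On sufficiently small polydiscs around $\theta_0$ and $\theta'_0$, the functions $U_\ell,\tilde U_\ell$ are holomorphic with values in $L^{16}$. Jensen's inequality gives, for all $\ell$,
$$\|U_\ell\|_{16}+\|\tilde U_\ell\|_{16}\le Ce^{\eta\ell},\qquad\text{and}\qquad\|1/U_\ell\|_{16}\le Ce^{\eta\ell}\ \text{ at real points}.\tag{A.8}$$

*Step 4: decay at complex points.* Write $f_{\ell+1}-f_\ell=g_\ell=\Gamma_\ell/\Pi_\ell$, where
$$\Pi_\ell=U_\ell U_{\ell+1},\qquad\Gamma_\ell=\tilde U_{\ell+1}U_\ell-\tilde U_\ell U_{\ell+1}.$$
Both have $L^8$ norm at most $Ce^{2\eta\ell}$ on the polydiscs. At real points we may assume $q_{ij}\ge\kappa/2$. There (F) gives $|g_\ell|\le Ce^{-\kappa\ell}$, and hence $\|\Gamma_\ell\|_8\le Ce^{(2\eta-\kappa)\ell}$.

For $\|\varphi\|_{8/7}\le1$, apply the two-constants theorem to $\mathbb E_0[\varphi\Gamma_\ell]$ in each of the $N^2$ variables in turn. The harmonic measure of the diameter of a half-disc tends to $1$ at the centre. So on smaller polydiscs, independent of $\ell$ and $\varphi$,
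$$\|\Gamma_\ell\|_8\le Ce^{(2\eta-\kappa/2)\ell}.\tag{A.9}$$

*Step 5: division by the moments.* The variables $e^{i\int u\,dY}$ span a dense subspace of the $L^{16/15}$ functions of the increments on $[-\ell,0]$. By Step 2 and (C)(a),
$$\mathbb E_0\big[\varphi\,(U_\ell(\theta)-U_\ell(\theta'))\big]\in\mathfrak J\qquad\text{for all }\varphi\in L^{16/15},$$
and likewise for $\tilde U_\ell$.

Each of $\Gamma_\ell(\theta)-\Gamma_\ell(\theta')$ and $\Pi_\ell(\theta)-\Pi_\ell(\theta')$ is a sum of such differences multiplied by holomorphic $L^{16}$-valued factors. Expand the factors in power series and use (C)(a) again. This shows that their pairings with any $\varphi\in L^{8/7}$ lie in $\mathfrak J$. By (C)(b), (A.8) and (A.9), on a neighbourhood independent of $\ell$,
$$\|\Gamma_\ell(\theta)-\Gamma_\ell(\theta')\|_8\le Ce^{(2\eta-\kappa/2)\ell}d_L,\qquad\|\Pi_\ell(\theta)-\Pi_\ell(\theta')\|_8\le Ce^{2\eta\ell}d_L .$$

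For real $\theta,\theta'$ we have
$$g_\ell(\theta)-g_\ell(\theta')=\frac{\Gamma_\ell(\theta)-\Gamma_\ell(\theta')-g_\ell(\theta')\big(\Pi_\ell(\theta)-\Pi_\ell(\theta')\big)}{\Pi_\ell(\theta)} .$$
By Hölder's inequality, its $L^4(P_0)$ norm is at most $Ce^{(4\eta-\kappa/2)\ell}d_L$. On the window $[-\ell-1,0]$, the density of $P_\theta$ with respect to $P_0$ is $U_{\ell+1}(\theta)$. So its $L^2(P_\theta)$ norm is at most
$$Ce^{(5\eta-\kappa/2)\ell}d_L=Ce^{-\kappa\ell/4}d_L .$$

For $\ell<1$, the same quotient identity applied to $f_\ell=\tilde U_\ell/U_\ell$ bounds the $L^2(P_\theta)$ norm of $f_\ell(\theta)-f_\ell(\theta')$ by $Cd_L$. Adding the increments $g_\ell,g_{\ell+1},\dots$ completes the proof. ∎

### A.10. Proof of Lemma 5.2

The threshold (2.4) is real-analytic and positive on $(\delta/(2a),\infty)$, and tends to $0$ at the left endpoint. It is therefore nonconstant. Choose $\mathcal K\subset(\mu_-\vee\frac\delta{2a},\mu_+)$ on which $b'\neq0$.

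The function $V_m''(y)$ is jointly continuous, and equals $-\beta<0$ at $y=b(m)$. After shrinking $\mathcal K$, we have for all $m,m'\in\mathcal K$ and $y\in b(\mathcal K)$,
$$|b(m)-b(m')|\ge c|m-m'|,\qquad|1-V_m'(y)|\ge c|y-b(m)|.$$

(i) By Itô's formula and (2.3),
$$R_m(x;\alpha)=\mathbb E_m\int_0^\tau e^{-\delta t}\Big[\alpha_t\big(V_m'(X_t)-1\big)_++(a-\alpha_t)\big(1-V_m'(X_t)\big)_+\Big]dt .$$
Let $B$ be the middle third of the interval between $b(m)$ and $b(m')$. When $X_t\in B$, the brackets for $m$ and $m'$ sum to at least $c|m-m'|$, whatever the value of $\alpha_t$.

Before ruin we have $Y_t\ge-x$, so both densities are at least $e^{-\mu_+x-\mu_+^2t/2}$. Put $\lambda=\delta+\mu_+^2/2$, and let $\mathsf L^y$ be the local time of $X$ at $y$. The occupation formula gives
$$R_m(x;\alpha)+R_{m'}(x;\alpha)\ge c|m-m'|\int_B\mathsf E\int_0^\tau e^{-\lambda t}\,d\mathsf L^y_t\,dy.\tag{A.10}$$

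Choose $k>0$ with $k^2/2-ak\ge\lambda$, and define
$$\phi(z)=\frac{e^{kz}-1}{e^{ky}-1}\quad(0\le z\le y),\qquad\phi(z)=e^{-k(z-y)}\quad(z\ge y).$$
Away from $y$ we have $\frac12\phi''-a|\phi'|-\lambda\phi\ge0$. Since $\phi$ is bounded and $\phi(0)=0$, the Itô–Tanaka formula under Wiener measure yields
$$\tfrac12\big(\phi'(y-)-\phi'(y+)\big)\,\mathsf E\int_0^\tau e^{-\lambda t}\,d\mathsf L_t^y\ge\phi(x).$$
So the inner expectation in (A.10) is bounded below, uniformly in $\alpha$ and $y\in b(\mathcal K)$. Since $|B|\ge c|m-m'|$, this proves (i).

(ii) Put $\varepsilon=(1\wedge\frac12|\mathcal K|)/\sqrt s$, and let $m$ lie in the left half of $\mathcal K$. By Pinsker's inequality, the measure $\mathbb P^m\wedge\mathbb P^{m+\varepsilon}$ has mass at least $1/2$. Integrating (i) against it, and over the seed, gives
$$\mathbb E^mR_m(x;\hat\alpha)+\mathbb E^{m+\varepsilon}R_{m+\varepsilon}(x;\hat\alpha)\ge c/s .$$
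Integrate over $m$. ∎

### A.11. Proof of Theorem 5.1

*Upper bounds in (i) and (iii).* Combine Proposition 5.1 with Lemma 5.1. Take $\varepsilon=1/T$ in (i), and $\varepsilon=1/k^2$ in episode $k$.

*Upper bound in (ii).* The products in (5.2) have uniformly bounded second moments. Since $q_{ij}\ge\kappa$, their covariances decay geometrically in the distance between the windows, uniformly on $\Theta^\kappa$. Hence $\mathbb E_\theta(\hat{\mathfrak m}_w-\mathfrak m_w(\theta))^2\le C/T$. By the definition of $\hat\theta$,
$$\mathbb E_\theta\,d_{2N-1}(\theta,\hat\theta)^2\le4\,\mathbb E_\theta\max_w\big(\hat{\mathfrak m}_w-\mathfrak m_w(\theta)\big)^2\le C/T .$$

For fixed $\theta'\in\Theta^\kappa$, let $P[\theta']$ be the law of the future predicted by the $\theta'$-filter run on $[-T/2,0]$. The innovation representation, Girsanov's theorem, stationarity and Proposition 5.2 give
$$\mathbb E_\theta\,\mathrm{KL}_t\big(P[\theta]\,\|\,P[\theta']\big)=\frac12\int_{T/2}^{T/2+t}\mathbb E_\theta\big(f_\ell(\theta)-f_\ell(\theta')\big)^2d\ell\le Ct\,d_{2N-1}(\theta,\theta')^2 .$$

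The estimator $\hat\theta$ depends only on the first half of the data. Given that half, the law of the later increments is at most $1/\min_ip_i$ times their stationary law. By (5.1) and (2.2), it follows that $\mathbb E_\theta H^2(P[\theta],P[\hat\theta])\le C/T$.

Finally, $H^2(P_{\theta^T},P[\theta])$ is at most the $\ell^1$ distance between the two beliefs. By (F), this is at most $Ce^{-\kappa T}$. Apply the triangle inequality and Lemma 5.1.

*Lower bounds in (ii) and (iii).* Restrict to environments in which all drifts equal some $m\in\mathcal K$. For (ii), use Lemma 5.2(ii) with $s=T$. For (iii), use it in episode $k$ with $s=1+(k-1)/\delta$, and sum over $k$.

*Lower bound in (i).* Take
$$q_{12}=q_{21}=1/T,\qquad p_1=p_2=\tfrac12,\qquad\mu_1=\mu_-,\qquad\mu_2=m\in\mathcal K,$$
and make any further states isolated. The jumps of the chain form a Poisson process of rate $1/T$.

Let $\mathcal E$ be the event that the chain has exactly one jump in $[-T,0]$, from $1$ to $2$, at a time $-s$ with $T^{1/4}\le s\le T^{1/2}$. Then $\mathbb P(\mathcal E,\ s\in ds)=ds/(2eT)$ on this range. Given $\mathcal E$ and $s$, the data laws for $m$ and $m'$ have relative entropy $s(m-m')^2/2$. By Lemma 5.2(ii),
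$$\int_{\mathcal K}\mathbb E_\theta\big[1_{\mathcal E}R_m(x;\hat\alpha)\big]dm\ge\frac cT\int_{T^{1/4}}^{T^{1/2}}\frac{ds}s\ge c\,\frac{\log T}T.\tag{A.11}$$

Under $\theta^T$, the chain stays in state $2$ throughout $[0,t]$ with probability at least $1-p^T_1-t/T$. Hence, for every policy,
$$R_{\theta^T}(x;\alpha)\ge R_m(x;\alpha)-C\big(p_1^T+1/T\big).\tag{A.12}$$
It remains to show that $\mathbb E_\theta[1_{\mathcal E}\,p_1^T]\le C/T$.

Put $g=(\min\mathcal K-\mu_-)/2$. Let $\mathcal A$ be the observable event that the average slope of $Y$ is below $\mu_-+g$ on $[-2\sqrt T,-\sqrt T]$, and above $\mu_-+g$ on $[-T^{1/4},0]$. Let $\mathcal G$ be the event that the average slopes of $W$ on both windows are less than $g$ in absolute value. Then $\mathbb P(\mathcal G^c)\le4e^{-g^2T^{1/4}/2}$ and $\mathcal E\cap\mathcal G\subset\mathcal A$.

On $\mathcal A\cap\mathcal G\cap\{I_0=1\}$, the chain visits state $1$ in the first window, visits state $2$ in the second, and ends in state $1$. This requires two jumps in $[-2\sqrt T,0]$, which has probability at most $2/T$. Since $\mathcal A$ is observable,
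$$\mathbb E_\theta[1_{\mathcal E}\,p_1^T]\le\mathbb P(\mathcal E\setminus\mathcal A)+\mathbb P(\mathcal A,\ I_0=1)\le2\,\mathbb P(\mathcal G^c)+2/T\le C/T .$$

Regret is nonnegative, so (A.11) and (A.12) give $\mathcal R_T(\Theta^{\rm st})\ge(c\log T-C)/T$. This proves (i) for large $T$. ∎
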